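# A sharp smoothness threshold for the line search in Bregman projection algorithms for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 65K05, 90C25

**Keywords:** Split feasibility problem; Bregman projection; Armijo line search; Modulus of continuity; Osgood condition

**Abstract.** Liu, Li and Tan proposed two Bregman projection algorithms for the split feasibility problem in Hilbert spaces, with a backtracking rule that needs no extra projection. We determine when this rule works. Let the two kernels be finite and strongly convex, let their gradients have moduli of continuity $\omega_1,\omega_2$ on bounded sets, and put $\rho_i(t)=t\omega_i(t)$. The search terminates for all such kernels and all consistent problems if and only if $\liminf_{t\downarrow0}\rho_1(\rho_2(t))/t^2=0$. In that case both algorithms converge strongly, provided the inertial weights stay below a constant less than one and the hybrid algorithm starts from two equal points. For Hölder exponents $a_1,a_2$ the condition reads $(1+a_1)(1+a_2)>2$, so the critical common exponent is $\sqrt2-1$. At or below this threshold, there is a planar problem with a curve of starting points from which every search terminates and yet both algorithms converge to an infeasible point. One extra term in the test restores convergence for all moduli. The same condition is sharp for Armijo's rule in the Bregman proximal gradient method, while a weaker, Osgood-type condition decides whether a descent step must exist at all.

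## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma:=\{x\in C: Ax\in Q\}.$$

Byrne's CQ algorithm [2] solves it with a step size that depends on $\|A\|$. This dependence can be removed by backtracking [3] or by steps of Polyak type [4,5].

Liu, Li and Tan [6] replaced the two norms by Bregman distances $D_f$ and $D_g$. They assume that the kernels $f,g$ are strongly convex, and bounded and uniformly Fréchet differentiable on bounded sets. Their two algorithms correspond to the values $\chi=1$ and $\chi=0$ in

$$\begin{aligned}
F(y)&:=\chi\big[\nabla f(y)-\nabla f(\Pi^f_Cy)\big]+A^*\big[\nabla g(Ay)-\nabla g(\Pi^g_QAy)\big],\\
S(z,y)&:=\chi D_f(z,y)+D_g(Az,Ay),
\end{aligned}$$

where $\Pi$ denotes the Bregman projection. At a point $y$, they try $\alpha=\mu,\mu\nu,\mu\nu^2,\dots$ until

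$$z_\alpha:=\nabla f^*\big(\nabla f(y)-\alpha F(y)\big)\quad\text{satisfies}\quad \alpha S(z_\alpha,y)\le\tau D_f(z_\alpha,y). \tag{L}$$

The attraction of (L) is that the projections are computed only once per search.

Tests of this kind are understood in two regimes. For a Euclidean kernel, uniform continuity of the objective's gradient on bounded sets is enough; see Bello Cruz and Nghia [7] and Salzo [8]. For other kernels, the usual hypothesis is relative smoothness [9]. The most general results of this type known to us, by Li, Riofrío and Cevher [10] and by Ou, Latafat and Themelis [11], require it only locally. They also admit kernels with restricted domains, which we do not consider.

The assumptions of [6] fall outside both regimes: neither gradient need be locally Lipschitz, and $g\circ A$ need not be smooth relative to $f$. Termination of (L) is asserted in [6, Lemma 5], but the proof treats $z_\alpha$ as fixed while $\alpha\to0$. This leads to the following question: *How much smoothness must the two kernels have between them for the line search to work?*

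A count of exponents suggests the answer. Let $\nabla f$ and $\nabla g$ be Hölder continuous with exponents $a_1$ and $a_2$. A step of size $\alpha$ may advance by only $\alpha^{1/a_1}$ in the direction $-F(y)$, while drifting sideways by $\alpha^{(1+1/a_1)/2}$. The kernel $g$ may charge the $(1+a_2)$-th power of this drift. The advance dominates exactly when $(1+a_1)(1+a_2)>2$.

We prove that this is the true threshold and find its form for arbitrary moduli of continuity. Our contributions are the following; all kernels are finite and strongly convex.

(i) Rule (L) terminates for all kernels with given moduli and all consistent problems if and only if the moduli satisfy condition (B) of Section 2. Under (B), both algorithms converge strongly for the parameters specified in Section 3.1 (Theorems 1 and 2).

(ii) For Hölder exponents with $(1+a_1)(1+a_2)\le2$, both algorithms can converge to an infeasible point although every search terminates (Theorem 3). Thus Lemmas 5 and 8 and Theorems 1 and 2 of [6] need an additional hypothesis.

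(iii) Adding the current infeasibility to the right-hand side of (L) makes (B) unnecessary and costs no projection (Theorem 1).

(iv) For the Bregman proximal gradient method on a bounded sublevel set, (B) is the sharp condition for Armijo's rule. A strictly weaker condition (O) is sharp for the existence of a descent step and for exact line search. When (O) fails, a mirror descent step can increase a strongly convex objective for *every* step size (Theorem 4).

The slack term in (iii) is in the spirit of Nesterov's universal methods [12]. The behavior in (ii) is a form of jamming, a phenomenon exhibited for constrained gradient methods by Wolfe [13].

Section 2 introduces the two conditions and some lemmas. Section 3 contains the main results, Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. For a Fréchet differentiable $f:H\to\mathbb R$, put $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Then

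$$D_f(x,y)=D_f(x,z)+D_f(z,y)+\langle\nabla f(z)-\nabla f(y),x-z\rangle. \tag{2.1}$$

If $f$ is $\delta$-strongly convex, then $D_f(x,y)\ge\frac\delta2\|x-y\|^2$, and $\nabla f$ is a bijection whose inverse $\nabla f^*$ is $1/\delta$-Lipschitz [14]. Moreover, the function

$$V_x(\theta):=D_f(x,\nabla f^*(\theta))=f(x)+f^*(\theta)-\langle\theta,x\rangle$$

is convex, with gradient $\nabla f^*(\theta)-x$. For a nonempty closed convex set $C$, the point $\Pi_C^fy$ is the minimizer of $D_f(\cdot,y)$ over $C$.

**Lemma 1** ([6, Lemma 1]; see also [14]). *A point $p\in C$ equals $\Pi^f_Cy$ if and only if $\langle\nabla f(y)-\nabla f(p),x-p\rangle\le0$ for all $x\in C$. In that case $D_f(x,p)+D_f(p,y)\le D_f(x,y)$ for all $x\in C$.*

**Definition 1.** A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)-t$ is nondecreasing. We write $\rho(t):=t\omega(t)$.

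The class $\mathcal C_\omega(H)$ consists of the Fréchet differentiable $f:H\to\mathbb R$ such that, on each bounded set, $\|\nabla f(x)-\nabla f(y)\|\le L\omega(\|x-y\|)$ for some $L$. Its strongly convex members form the class $\mathcal K_\omega(H)$.

The condition on $\omega(t)-t$ is only a normalization, since adding $t$ to a nonzero concave modulus of continuity does not change the class. For $c\ge1$, concavity gives

$$\omega(ct)\le c\,\omega(t),\qquad c\rho(t)\le\rho(ct)\le c^2\rho(t),\qquad t^2\le\rho(t)\le2\int_0^t\omega. \tag{2.2}$$

Each $f\in\mathcal C_\omega(H)$ satisfies $D_f(x,y)\le L\rho(\|x-y\|)$ on each ball, for some $L$.

**Remark 1.** The kernels admitted in [6] are exactly the members of the classes $\mathcal K_\omega(H)$. Indeed, the gradient of such a kernel is uniformly continuous on the ball of radius $k$ [15], so it has a bounded concave modulus of continuity $w_k$ there. Take $\omega(t)=t+\sum_k2^{-k}w_k(t)/(1+\sup w_k)$. The converse is immediate.

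From now on, $\omega_1,\omega_2$ are moduli and $\xi:=\omega_1^{-1}$. The function $\xi$ is increasing, convex and $1$-Lipschitz.

**Definition 2.** Put $\Omega(t):=\int_0^t ds/\omega_2(s)\in(0,\infty]$. With the convention $1/\infty=0$, we consider the conditions

$$\liminf_{t\downarrow0}\frac{\rho_1(\rho_2(t))}{t^2}=0, \tag{B}$$

$$\liminf_{t\downarrow0}\frac{\omega_1(\rho_2(t))}{\Omega(t)}=0. \tag{O}$$

**Remark 2.**

(i) Since $\Omega(t)\ge t/\omega_2(t)$, condition (B) implies (O).

(ii) If either modulus is linear, then (B) holds, whatever the other one is.

(iii) For the Hölder moduli $\omega_i(t)=t+t^{a_i}$ with $a_i\in(0,1]$, each of (B) and (O) is equivalent to $(1+a_1)(1+a_2)>2$.

The next lemma is where (B) enters. It produces a window of step sizes wide enough to contain a trial step.

**Lemma 2.** *Assume (B), and let $\delta,L,r,\varepsilon>0$ and $\nu\in(0,1)$. There are arbitrarily small $\alpha_*>0$ with the following property. If $\alpha\in[\alpha_*,\alpha_*/\nu]$, and $d,D\ge0$ satisfy*

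$$D\ge\tfrac\delta2d^2\qquad\text{and}\qquad D\ge h\big(\alpha r-L\omega_1(h)\big)\quad\forall h\in(0,1], \tag{2.3}$$

*then $\alpha\rho_2(d)\le\varepsilon D$.*

**Proof.** Let $M\ge1$, and let $t>0$ be so small that $h:=M\rho_2(t)\le1$. Put $\alpha_*:=2L\omega_1(h)/r$. Then (2.3) gives $D\ge L\rho_1(h)>0$. By (2.2),

$$\rho_2(d)\le\rho_2(t)\max\Big\{1,\frac{d^2}{t^2}\Big\}\le\rho_2(t)\Big(1+\frac{2D}{\delta t^2}\Big).$$

Since $\omega_1(h)\le M\omega_1(\rho_2(t))$, it follows that

$$\frac{\alpha\rho_2(d)}{D}\le\frac{2L\omega_1(h)\rho_2(t)}{r\nu}\Big(\frac1{L\rho_1(h)}+\frac2{\delta t^2}\Big)\le\frac2{r\nu}\Big(\frac1M+\frac{2LM}{\delta}\,\frac{\rho_1(\rho_2(t))}{t^2}\Big).$$

Choose $M$ large, and then use (B) to choose $t$ arbitrarily small with the right-hand side at most $\varepsilon$. Finally, $\alpha_*\to0$ as $t\to0$. □

**Lemma 3.** *Let $0\le\beta_n\le\sigma<1$ and $\lambda_n\in(0,1)$, with $\sum\lambda_n=\infty$. If $e_n\ge0$ and $e_{n+1}\le(1-\lambda_n)[(1-\beta_n)e_n+\beta_ne_{n-1}]$ for all large $n$, then $e_n\to0$.*

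**Proof.** The numbers $M_n:=\max\{e_n,e_{n-1}\}$ are eventually nonincreasing. Two uses of the recursion give $M_{n+2}\le(1-(1-\sigma)\lambda_n)M_n$. Hence $\sum\lambda_nM_n<\infty$, which forces $\lim M_n=0$. □

## 3. Algorithms and convergence analysis

### 3.1. Convergence of the two algorithms

We make the following assumptions.

(A1) $A:H_1\to H_2$ is bounded and linear, $C$ and $Q$ are closed and convex, and $\Gamma\ne\emptyset$.

(A2) $f\in\mathcal K_{\omega_1}(H_1)$ is $\delta$-strongly convex, and $g\in\mathcal K_{\omega_2}(H_2)$.

(A3) $\mu>0$, $\nu,\tau\in(0,1)$, and $0\le\beta_n\le\sigma<1$.

(A4) $\lambda_n\in(0,1)$, $\lambda_n\to0$, and $\sum\lambda_n=\infty$.

Alongside (L) we consider the test

$$\alpha S(z_\alpha,y)\le\tau\big[D_f(z_\alpha,y)+\alpha E(y)\big], \tag{L$'$}$$

where

$$E(y):=\chi D_f(\Pi^f_Cy,y)+D_g(\Pi^g_QAy,Ay).$$

It uses only the projections already computed for $F(y)$, and it accepts every step that (L) accepts.

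---

**Algorithm 1** (Halpern type, $\chi=1$)

**Step 1.** Choose $x_0,x_1\in H_1$ and set $n=1$.

**Step 2.** Compute $y_n=\nabla f^*\big((1-\beta_n)\nabla f(x_n)+\beta_n\nabla f(x_{n-1})\big)$.

**Step 3.** Let $\alpha_n$ be the first of $\mu,\mu\nu,\mu\nu^2,\dots$ that passes the chosen test at $y=y_n$, and let $z_n$ be the corresponding trial point.

**Step 4.** Compute $x_{n+1}=\nabla f^*\big(\lambda_n\nabla f(x_0)+(1-\lambda_n)\nabla f(z_n)\big)$. Increase $n$ and return to Step 2.

---

**Algorithm 2** (Hybrid type, $\chi=0$)

Take $x_1=x_0$, and replace the update in Step 4 by $x_{n+1}=\Pi^f_{C_n\cap Q_n}x_0$, where

$$\begin{aligned}
C_n&=\{x:D_f(x,\Pi^f_Cz_n)\le D_f(x,y_n)\},\\
Q_n&=\{x:\langle\nabla f(x_0)-\nabla f(x_n),x-x_n\rangle\le0\}.
\end{aligned}$$

---

**Remark 3.** With (L), these are the algorithms of [6] without their stopping tests. Assumption (A3) covers the rule for $\beta_n$ in [6] whenever its cap $\sigma$ is less than one. The proofs in [6] also use $\beta_n\le1$ and $Q_1=H_1$.

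The following estimate adapts [6, Lemma 7] to both tests.

**Lemma 4.** *Assume (A1)–(A3), and let $\hat x\in\Gamma$. Then $E(y)\le\|F(y)\|\,\|y-\hat x\|$ for all $y$. If $\alpha$ passes (L) or (L′) at $y$, then*

$$D_f(\hat x,z_\alpha)\le D_f(\hat x,y)-(1-\tau)\big[D_f(z_\alpha,y)+\alpha E(y)\big]. \tag{3.1}$$

**Proof.** Put $p=\Pi^f_Cy$. For every $z$, Lemma 1 and (2.1) give

$$\langle\nabla f(y)-\nabla f(p),\hat x-z\rangle\le\langle\nabla f(y)-\nabla f(p),p-z\rangle\le D_f(z,y)-D_f(p,y).$$

The same argument applies to $g$, $Q$ and the points $Ay,Az,A\hat x$. Hence

$$\langle F(y),\hat x-z\rangle\le S(z,y)-E(y).$$

Taking $z=y$ proves the first assertion. For the second, take $z=z_\alpha$ and combine the test with the identity

$$D_f(\hat x,z_\alpha)=D_f(\hat x,y)-D_f(z_\alpha,y)+\alpha\langle F(y),\hat x-z_\alpha\rangle. \qquad\square$$

**Lemma 5.** *Assume (A1)–(A3). Suppose that either (B) holds and the test is (L), or the test is (L′). Then the search terminates at every point. For each bounded set $X$ and each $\varepsilon>0$, the accepted steps are bounded away from zero on $\{y\in X:E(y)\ge\varepsilon\}$.*

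**Proof.** If $E(y)=0$, then $F(y)=0$ and the first trial is accepted. It therefore suffices to consider $y\in X$ with $E(y)\ge\varepsilon$.

By Lemma 1 and strong convexity, the two projections are bounded on bounded sets. Hence $F$ is bounded on $X$. Since $\|z_\alpha-y\|\le\alpha\|F(y)\|/\delta$, all trial points lie in a fixed ball. Choose $L$ such that $D_f(x,x')\le L\rho_1(\|x-x'\|)$ on the unit neighborhood of this ball and $D_g(Az_\alpha,Ay)\le L\rho_2(\|z_\alpha-y\|)$.

*Test (L′).* As $\alpha\to0$, we have $S(z_\alpha,y)\to0$ uniformly in $y$. Thus every $\alpha$ below a uniform threshold satisfies $S(z_\alpha,y)\le\tau\varepsilon$ and is accepted.

*Test (L).* Lemma 4 gives $\|F(y)\|\ge r$ for some $r>0$ independent of $y$. Let $e=F(y)/\|F(y)\|$ and $h\in(0,1]$. We use the standard duality between smoothness and uniform convexity (cf. [16]) in the following form, which comes from (2.1):

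$$0\le D_f(z_\alpha+he,y)\le L\rho_1(h)+D_f(z_\alpha,y)-h\alpha r.$$

So (2.3) holds with $D=D_f(z_\alpha,y)$ and $d=\|z_\alpha-y\|$. Lemma 2 provides an $\alpha_*$, independent of $y$, such that $\alpha_*/\nu\le\min\{\mu,\tau/2\}$ and

$$\alpha D_g(Az_\alpha,Ay)\le\tfrac\tau2D_f(z_\alpha,y)\qquad\forall\alpha\in[\alpha_*,\alpha_*/\nu].$$

This interval contains a trial step, and that step passes (L). The accepted step is therefore at least $\alpha_*$. □

With Lemma 5 available, the convergence proof follows the usual Halpern and hybrid arguments, as in [6,17].

**Theorem 1.** *Assume (A1)–(A4). Suppose that either (B) holds and the test is (L), or the test is (L′). Then Algorithms 1 and 2 are well defined, and $x_n$ converges strongly to $x^\dagger:=\Pi^f_\Gamma x_0$.*

**Proof.** Every search terminates by Lemma 5. Put

$$\Delta_n:=(1-\tau)\big[D_f(z_n,y_n)+\alpha_nE(y_n)\big].$$

If $\{y_n\}$ is bounded and $\Delta_n\to0$ along a subsequence, then Lemma 5 shows that, along this subsequence,

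$$\|z_n-y_n\|\to0\qquad\text{and}\qquad E(y_n)\to0. \tag{3.2}$$

*Algorithm 1.* Let $d_n=D_f(x^\dagger,x_n)$ and $\tilde d_n=(1-\beta_n)d_n+\beta_nd_{n-1}$. The convexity of $V_{x^\dagger}$ and (3.1) give $D_f(x^\dagger,z_n)\le\tilde d_n-\Delta_n$ and $d_{n+1}\le\lambda_nd_0+(1-\lambda_n)\tilde d_n$. Hence $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded.

Apply the gradient inequality for $V_{x^\dagger}$ at $\nabla f(x_{n+1})$, comparing with the point $\lambda_n\nabla f(x^\dagger)+(1-\lambda_n)\nabla f(z_n)$. This yields

$$d_{n+1}\le(1-\lambda_n)(\tilde d_n-\Delta_n)+\lambda_nb_n,\qquad b_n:=\langle\nabla f(x_0)-\nabla f(x^\dagger),x_{n+1}-x^\dagger\rangle. \tag{3.3}$$

Also, $\|x_{n+1}-z_n\|\to0$ because $\lambda_n\to0$. If $\Delta_{n_k}\to0$, then (3.2) and the weak closedness of $C$ and $Q$ show that every weak cluster point of $\{x_{n_k+1}\}$ lies in $\Gamma$. Lemma 1 then gives $\limsup_k b_{n_k}\le0$.

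Fix $\varepsilon>0$. By the preceding paragraph, there is $\vartheta>0$ such that, for large $n$, $\Delta_n\le\vartheta$ implies $b_n\le\varepsilon$. If instead $\Delta_n>\vartheta$ and $n$ is large, then $\lambda_nb_n\le(1-\lambda_n)\Delta_n$. In both cases (3.3) gives

$$d_{n+1}\le(1-\lambda_n)\tilde d_n+\lambda_n\varepsilon.$$

Lemma 3, applied to $\max\{d_n-\varepsilon,0\}$, shows that $\limsup d_n\le\varepsilon$. Hence $x_n\to x^\dagger$.

*Algorithm 2.* Put $p_n=\Pi^f_Cz_n$. The sets $C_n$ and $Q_n$ are closed and convex. Lemma 1 and (3.1) give

$$\Delta_n\le D_f(\hat x,y_n)-D_f(\hat x,p_n)\qquad\forall\hat x\in\Gamma, \tag{3.4}$$

so $\Gamma\subset C_n$. Since $Q_1=H_1$, induction with Lemma 1 gives $\Gamma\subset Q_n$. Thus the iteration is well defined.

Since $x_n=\Pi^f_{Q_n}x_0$ and $x^\dagger,x_{n+1}\in Q_n$, we have

$$D_f(x_n,x_0)\le D_f(x^\dagger,x_0),\qquad D_f(x_{n+1},x_n)\le D_f(x_{n+1},x_0)-D_f(x_n,x_0).$$

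Consequently $\{x_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$. The uniform continuity of $\nabla f$ on bounded sets gives $\|y_n-x_n\|\to0$. From $x_{n+1}\in C_n$ we then obtain $\|p_n-y_n\|\to0$, and (3.4) gives $\Delta_n\to0$.

By (3.2) and $p_n\in C$, all weak cluster points of $\{x_n\}$ lie in $\Gamma$. Finally, (2.1) yields

$$D_f(x_n,x^\dagger)\le\langle\nabla f(x_0)-\nabla f(x^\dagger),x_n-x^\dagger\rangle,$$

and the upper limit of the right-hand side is nonpositive by Lemma 1. □

### 3.2. Failure of the line search

We first construct kernels with a prescribed sideways drift. Points of the plane are written $(u,v)$, and dual points are written $\theta=(s,t)$.

**Lemma 6.** *Let $\psi:\mathbb R\to[0,\infty)$ be convex and $1$-Lipschitz, zero on $(-\infty,0]$ and positive on $(0,\infty)$. There is $f\in\mathcal K_{\omega_1}(\mathbb R^2)$ such that the curve*

$$\gamma(s)=(u(s),v(s)):=\nabla f^*(s,0)$$

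*is odd, $u$ is strictly increasing, and, for $s>0$,*

$$0<u(s)\le\xi(s)+\psi(s)\psi'_-(s),\qquad\tfrac12\psi(s)\le v(s)\le\psi(s). \tag{3.5}$$

*Here $\psi'_-$ is the left derivative.*

**Proof.** Extend $\xi$ to an odd function. Let $K$ be the closed convex set $\{(s,t):t\le-\psi(s)\}$, and define

$$\Phi(\theta):=\int_0^s\xi+\frac{t^2}2+\frac12\operatorname{dist}(\theta,K)^2+\frac12\operatorname{dist}(-\theta,K)^2.$$

This function is even, strictly convex and supercoercive, and its gradient is $3$-Lipschitz. Therefore $f:=\Phi^*$ is finite, differentiable and $\frac13$-strongly convex, with $f^*=\Phi$. It also follows that $\gamma$ is odd and $u$ is strictly increasing.

To estimate the modulus of $\nabla f$, let $x=\nabla\Phi(\theta)$, $x'=\nabla\Phi(\theta')$ and $m=\max\{|s-s'|,|t-t'|\}$. The last two terms of $\Phi$ are convex, and $|\xi(s)-\xi(s')|\ge\xi(|s-s'|/2)$. Hence

$$\sqrt2\,m\,\|x-x'\|\ge\langle x-x',\theta-\theta'\rangle\ge m\,\xi(m/2).$$

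Thus $m\le2\omega_1(\sqrt2\|x-x'\|)$, and so $\|\theta-\theta'\|\le4\omega_1(\|x-x'\|)$. This proves $f\in\mathcal K_{\omega_1}(\mathbb R^2)$.

Now let $s>0$. Since $(-s,0)\in K$, the last term of $\Phi$ has zero gradient at $(s,0)$. The metric projection of $(s,0)$ onto $K$ is a boundary point $(\bar s,-\psi(\bar s))$. The normality condition there reads $s-\bar s=k\psi(\bar s)$ for some $k\in\partial\psi(\bar s)\subset[0,1]$. Therefore

$$\gamma(s)=\big(\xi(s)+k\psi(\bar s),\ \psi(\bar s)\big).$$

Moreover, $\psi(\bar s)\le\psi(s)\le\psi(\bar s)+(s-\bar s)\le2\psi(\bar s)$. If $k>0$, then $\bar s<s$ and hence $k\le\psi'_-(s)$. These facts give (3.5). □

All the planar counterexamples use the same SFP:

$$H_1=H_2=C=\mathbb R^2,\qquad A=I,\qquad Q=\{(u,v):u\ge1\}. \tag{3.6}$$

For a constant $N\ge1$, the second kernel is

$$g(u,v):=\frac{u^2}2+NG(v),\qquad G(v):=\int_0^{|v|}\omega_2. \tag{3.7}$$

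It belongs to $\mathcal K_{\omega_2}(\mathbb R^2)$, and $\Pi^g_Q(u,v)=(\max\{u,1\},v)$. For either value of $\chi$, we thus have $F(u,v)=(u-1,0)$ when $u<1$. The trial points at $y=\gamma(s)$, with $s\le0$, are

$$z_\alpha=\gamma\big(s+\alpha(1-u(s))\big). \tag{3.8}$$

**Theorem 2.** *Suppose that (B) fails, and let $\mu>0$ and $\nu\in(0,1)$. There are $f\in\mathcal K_{\omega_1}(\mathbb R^2)$ and $g\in\mathcal K_{\omega_2}(\mathbb R^2)$ such that, for problem (3.6), test (L) rejects every trial step at $y=0$. This holds for both values of $\chi$ and all $\tau\in(0,1)$.*

**Proof.** For $j\ge0$, put

$$s_j=\mu\nu^j,\qquad k_j=\sqrt{\xi(s_j)/s_j},\qquad t_j=s_jk_j.$$

We have $0<k_{j+1}\le k_j\le1$. Let $\psi$ be the continuous function that vanishes on $(-\infty,0]$ and has slope $k_j$ on $(s_{j+1},s_j)$ and slope $k_0$ on $(s_0,\infty)$. Then Lemma 6 applies. Since $(1-\nu)t_j\le\psi(s_j)\le t_j$, it gives

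$$u(s_j)\le2\xi(s_j),\qquad v(s_j)\ge\tfrac12(1-\nu)t_j.$$

Because (B) fails, there is $c\in(0,1]$ with $\rho_1(\rho_2(t))\ge ct^2$ on $(0,t_0]$. Now $t_j^2=\rho_1(\xi(s_j))$, so (2.2) gives $\rho_1(\rho_2(t_j))\ge\rho_1(c\,\xi(s_j))$. Thus $\rho_2(t_j)\ge c\,\xi(s_j)$, and

$$G(v(s_j))\ge\frac{(1-\nu)^2}8\rho_2(t_j)\ge\frac{c(1-\nu)^2}{16}u(s_j).$$

Choose $N$ in (3.7) so large that

$$NG(v(s_j))>u(s_j)\qquad\forall j\ge0. \tag{3.9}$$

By (3.8), the trial step $s_j$ at the origin produces the point $\gamma(s_j)$. It is rejected, because

$$s_jD_g(\gamma(s_j),0)>s_ju(s_j)=D_f(\gamma(s_j),0)+D_f(0,\gamma(s_j)). \qquad\square$$

When (O) fails as well, one kernel works for all step sizes at once.

**Lemma 7.** *If (O) fails, then $\psi$ in Lemma 6 can be chosen so that, for some $c_0>0$,*

$$u(s)+u(s)^2\le c_0\,\rho_2(v(s))\qquad\forall s>0. \tag{3.10}$$

**Proof.** The function $\Omega$ is finite, and there is $c\ge1$ with $\Omega(t)\le c\,\omega_1(\rho_2(t))$ on $(0,1]$. Define $t_*\le1$ by $c\,\omega_2(t_*)=1$, and put $s_*=\Omega(t_*)/c$. Let $\psi(s)=\Omega^{-1}(cs)$ on $[0,s_*]$, extended by zero on the left and with slope $1$ on the right. Then $\psi'=c\,\omega_2(\psi)$ on $(0,s_*]$, so $\psi$ is convex and $1$-Lipschitz.

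For $0<s\le s_*$, we have $s\le\omega_1(\rho_2(\psi(s)))$, that is, $\xi(s)\le\rho_2(\psi(s))$. By (3.5) and (2.2),

$$u(s)\le(1+c)\rho_2(\psi(s))\le4(1+c)\rho_2(v(s)).$$

Since $u$ is bounded on this interval, (3.10) holds there.

For $s\ge s_*$, we have $u(s)\le2s$ and $\rho_2(v(s))\ge v(s)^2\ge(t_*s/2s_*)^2$. So (3.10) holds there too. □

**Theorem 3.** *Suppose that (O) fails and that $\omega_2(t/2)\le\kappa\,\omega_2(t)$ for some $\kappa<1$ and all $t>0$. In particular, this covers Hölder moduli with $(1+a_1)(1+a_2)\le2$.*

*Then there are $f\in\mathcal K_{\omega_1}(\mathbb R^2)$ and $g\in\mathcal K_{\omega_2}(\mathbb R^2)$ with the following property. For any parameters satisfying (A3) and (A4), and any $s_0<0$, run Algorithm 1 or 2 with test (L) on problem (3.6) from $x_0=x_1=\nabla f^*(s_0,0)$. Then every search terminates, but $x_n\to0$, a point at distance $1$ from $\Gamma$.*

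**Proof.** Take $f$ from Lemma 7, and take $g$ from (3.7) with $N>4c_0/(1-\kappa)$. We divide the proof into three claims.

**Claim 1.** *A trial step from $y=\gamma(s)$ to $z=\gamma(s')$ with $s<0\le s'$ is rejected.*

Put $m=\max\{|s|,s'\}$. By (3.8), $s'-s\le\alpha(1+u(m))$. Together with (3.10), this gives

$$D_f(z,y)\le(s'-s)\big(u(s')-u(s)\big)\le2\alpha u(m)\big(1+u(m)\big)\le2c_0\alpha\rho_2(v(m)).$$

Let $p=v(|s|)$ and $p'=v(s')$. One of these two numbers is $v(m)$, so

$$D_G(p',-p)\ge G(p')+\int_0^p\big(\omega_2(p)-\omega_2(t)\big)\,dt\ge\frac{\rho_2(p')}2+\frac{1-\kappa}2\rho_2(p)\ge\frac{1-\kappa}2\rho_2(v(m)).$$

Hence $\alpha D_g(z,y)\ge\alpha ND_G(p',-p)>D_f(z,y)$.

**Claim 2.** *For $s<0$, the search at $\gamma(s)$ ends at a point $\gamma(T(s))$ with $s<T(s)<0$. Moreover, $T(s)-s$ is bounded away from zero on compact subsets of $(-\infty,0)$.*

For $s$ in such a compact set and uniformly small $\alpha$, the points $y$ and $z_\alpha$ lie in a fixed compact convex subset of $\{v<0\}$. There $\nabla g$ is Lipschitz, because a concave function is locally Lipschitz on $(0,\infty)$. Thus $S(z_\alpha,y)\le LD_f(z_\alpha,y)$ for a fixed $L$, and all steps below a uniform threshold are accepted. The claim now follows from (3.8) and Claim 1.

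**Claim 3.** *In both algorithms, $x_n=\gamma(s_n)$ with $s_n\in[s_0,0)$ and $s_n\to0$.*

Write $\tilde s_n=(1-\beta_n)s_n+\beta_ns_{n-1}$. Algorithm 1 reduces to

$$s_{n+1}=\lambda_ns_0+(1-\lambda_n)T(\tilde s_n)\in[s_0,0).$$

Fix $\varepsilon\in(0,|s_0|)$, and let $\eta>0$ be a lower bound for $T(s)-s$ on $[s_0,-\varepsilon]$. Put $m_n=\min\{s_n,s_{n-1}\}$. Once $\lambda_n|s_0|\le\min\{\varepsilon,\eta/2\}$, we have

$$s_{n+1}\ge\min\{-2\varepsilon,\ m_n+\eta/2\}.$$

Using this twice gives $m_{n+2}\ge\min\{-2\varepsilon,m_n+\eta/2\}$ for large $n$. Hence $\liminf s_n\ge-2\varepsilon$, and so $s_n\to0$.

For Algorithm 2, the formula for $V_x$ shows that $C_n=\{u\ge\bar u_n\}$, where $\bar u_n<0$ is the mean of $u(\cdot)$ over $[\tilde s_n,T(\tilde s_n)]$. The set $Q_n$ is $\{u\ge u(s_n)\}$ if $s_n>s_0$, and the whole plane if $s_n=s_0$. By Lemma 1, the Bregman projection of $\gamma(s_0)$ onto $\{u\ge u(s)\}$ is $\gamma(s)$ whenever $s\ge s_0$. Therefore $x_{n+1}=\gamma(s_{n+1})$, where

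$$u(s_{n+1})=\max\{u(s_n),\bar u_n\}<0.$$

So $s_n$ increases to some $s_\infty\le0$. If $s_\infty<0$, Claim 2 provides $\eta>0$ with $T(\tilde s_n)\ge\tilde s_n+\eta$ for all $n$. This leads to the contradiction

$$u(s_\infty)\ge\limsup_n\bar u_n\ge\frac1\eta\int_{s_\infty}^{s_\infty+\eta}u(s)\,ds>u(s_\infty). \qquad\square$$

**Remark 4.** This example satisfies every assumption of [6], and the stopping tests of [6] are never triggered. The steps that fail there are (3.29) and (3.74), where a factor $\alpha_n$ is dropped without a lower bound on it. By Theorem 1, both algorithms solve this example when (L′) is used.

### 3.3. The Bregman proximal gradient method

The threshold is not an artifact of test (L). Consider minimizing $J=\phi+\pi$ on a Hilbert space $H$, where $\phi\in\mathcal C_{\omega_2}(H)$ may be nonconvex, and $\pi$ is proper, convex and lower semicontinuous. Let $f\in\mathcal K_{\omega_1}(H)$ be $\delta$-strongly convex. For $y\in\operatorname{dom}\pi$, put

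$$\ell_y(z):=\langle\nabla\phi(y),y-z\rangle+\pi(y)-\pi(z),\qquad P_\alpha y:=\operatorname*{argmax}_z\{\alpha\ell_y(z)-D_f(z,y)\}.$$

The method is $x_{n+1}=P_{\alpha_n}x_n$. For $\pi=0$ it is mirror descent.

We measure stationarity by $\mathcal R(y):=\sup_{\|z-y\|\le1}\ell_y(z)$. This vanishes exactly when $-\nabla\phi(y)\in\partial\pi(y)$, and it equals $\|\nabla\phi(y)\|$ when $\pi=0$. Armijo's rule (cf. [10]) takes the first $\alpha\in\{\mu,\mu\nu,\dots\}$ with

$$J(P_\alpha y)\le J(y)-\tau\ell_y(P_\alpha y). \tag{3.11}$$

**Theorem 4.** *In this setting, let $\mu>0$, $\nu,\tau\in(0,1)$ and $x_0\in\operatorname{dom}\pi$. Assume that $X:=\{J\le J(x_0)\}$ is bounded.*

*(i) If (B) holds, then Armijo's rule always terminates on $X$, and $\mathcal R(x_n)\to0$.*

*(ii) If (O) holds, then at each nonstationary point of $X$ some $\alpha\in(0,\mu]$ strictly decreases $J$. If every $\alpha_n\in(0,\mu]$ achieves at least half of the supremum of the decrease over $(0,\mu]$, as exact line search does, then $\mathcal R(x_n)\to0$.*

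*(iii) Both conditions are necessary, even for $H=\mathbb R^2$, $\pi=0$ and strongly convex $\phi$. If (B) fails, there are $f$ and $\phi$ with $\nabla\phi(0)\ne0$ and $\phi(P_\alpha0)>\phi(0)$ for every $\alpha=\mu\nu^j$, $j\ge0$. If (O) fails, they can be chosen so that this inequality holds for every $\alpha>0$.*

**Proof.** The function $\pi$ has a continuous affine minorant, and $\phi$ and $\nabla\phi$ are bounded on bounded sets. Hence $J$ is bounded below on $X$, and $\ell_y(z)\le c(1+\|z-y\|)$ for all $y\in X$ and all $z$, with a fixed $c$. At a stationary point, $P_\alpha y=y$. For (i) and (ii), it therefore suffices to fix $r>0$ and obtain a uniform positive decrease at all $y\in X$ with $\mathcal R(y)\ge r$.

For such a point $y$, write

$$\ell_\alpha=\ell_y(P_\alpha y),\qquad d_\alpha=\|P_\alpha y-y\|,\qquad U(\alpha)=\max_z\{\alpha\ell_y(z)-D_f(z,y)\}.$$

The maximized function is $\delta$-strongly concave and vanishes at $y$, so

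$$\tfrac\delta2d_\alpha^2\le U(\alpha)\le\alpha\ell_\alpha. \tag{3.12}$$

It follows that $d_\alpha$ and $\ell_\alpha$ are bounded, uniformly in $y$ and $\alpha\le\mu$. We can thus fix $L\ge\max\{r,\mu r\}$ such that $D_f(z,y)\le L\rho_1(\|z-y\|)$ for $\|z-y\|\le1$, and

$$J(P_\alpha y)\le J(y)-\ell_\alpha+L\rho_2(d_\alpha). \tag{3.13}$$

Test the maximum defining $U$ at the points $y+h(z-y)$ with $\|z-y\|\le1$. The concavity of $\ell_y$ gives

$$U(\alpha)\ge h\big(\alpha r-L\omega_1(h)\big)\qquad\forall h\in(0,1]. \tag{3.14}$$

With $h=\xi(\alpha r/2L)$, this yields

$$\ell_\alpha\ge\frac{U(\alpha)}\alpha\ge\frac r2\,\xi\Big(\frac{\alpha r}{2L}\Big),\qquad0<\alpha\le\mu. \tag{3.15}$$

(i) By (3.12) and (3.14), Lemma 2 applies with $D=U(\alpha)$. It gives $\alpha_*\le\mu\nu$, independent of $y$, such that $L\rho_2(d_\alpha)\le(1-\tau)\ell_\alpha$ on $[\alpha_*,\alpha_*/\nu]$. By (3.13), a trial step in this interval passes (3.11). The accepted step is thus at least $\alpha_*$, and (3.15) bounds the decrease from below.

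(ii) The function $U$ is convex and positive on $(0,\mu]$, with $U(0+)=0$ and $\ell_\alpha\in\partial U(\alpha)$. Put $p(\alpha)=\sqrt{2U(\alpha)/\delta}$. Then $p$ is increasing and locally Lipschitz, $p(\alpha)\ge d_\alpha$, and $\delta pp'=\ell_\alpha$ almost everywhere. By (3.15), $p(\mu)\ge t_0$ for some $t_0>0$ independent of $y$.

Call $\alpha$ *good* if $\ell_\alpha\ge2L\rho_2(p(\alpha))$. By (3.13), a good step decreases $J$ by at least $L\rho_2(p(\alpha))$.

Let $0<t'<t\le t_0$, and choose $\alpha'<\alpha''\le\mu$ with $p(\alpha')=t'$ and $p(\alpha'')=t$. Suppose that no step in $[\alpha',\alpha'']$ is good. Then $p'\le(2L/\delta)\,\omega_2(p)$ almost everywhere on that interval. Also, (3.15) at $\alpha''$ gives $\alpha''\le(2L/r)\,\omega_1(4L\rho_2(t)/r)$. Hence

$$\int_{t'}^t\frac{ds}{\omega_2(s)}\le\frac{2L}\delta\,\alpha''\le\frac{16L^3}{\delta r^2}\,\omega_1(\rho_2(t)).$$

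By (O), we can choose $t$ and then $t'$, independently of $y$, so that this is false. Some step therefore decreases $J$ by at least $L\rho_2(t')$.

(iii) Take $f$ from Theorem 2 or Lemma 7, respectively, and let $\phi(u,v)=\frac12(u-1)^2+NG(v)$. Then $\nabla\phi(0)=(-1,0)$ and $P_\alpha0=\gamma(\alpha)$, so

$$\phi(P_\alpha0)-\phi(0)\ge NG(v(\alpha))-u(\alpha).$$

In the first case this is positive at every trial step, by (3.9). In the second case it is positive for every $\alpha>0$, by (3.10), provided $N>2c_0$. □

## 4. Examples

The first example shows that the threshold also appears for familiar kernels and an explicit right-hand side.

**Example 1.** Let $H_1=H_2=C=L^2(0,1)$, $A=I$ and $1<p<2$. Take

$$f(x)=\frac12\|x\|^2+\frac1p\int_0^1|x(t)|^p\,dt,\qquad g(x)=\frac12\|x\|^2+\frac1p\|x\|^p.$$

Both kernels belong to $\mathcal K_\omega$ for $\omega(t)=t+t^{p-1}$; for $f$ this follows from Jensen's inequality. If $p>\sqrt2$, Theorem 1 applies with test (L).

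Now let $p<\sqrt2$ and $q=p/(p-1)$. Then $2/(2-p)<q$, so we can choose $k$ strictly between these two numbers. Put $w(t)=t^{-1/k}$ and $Q=\{\nabla g^*(\varepsilon w)\}$, where $0<\varepsilon\le1/\mu$. The single point of $Q$ is a positive multiple of $w$.

At $y=0$ we have $F(0)=-\varepsilon w$. With $s=\alpha\varepsilon\le1$, the trial point $z$ solves $z+z^{p-1}=sw$ pointwise. Hence

$$D_f(z,0)\le\int_0^1swz\,dt\le\int_0^1\min\{(sw)^2,(sw)^q\}\,dt\le c_1s^k,\qquad c_1=\frac k{k-2}+\frac k{q-k}.$$

On the other hand, $z\ge1$ on a set of measure $(s/2)^k$. So $D_g(z,0)\ge c_2s^{kp/2}$, with $c_2=2^{-kp/2}/p$. It follows that

$$\frac{\alpha D_g(z,0)}{D_f(z,0)}\ge\frac{c_2}{c_1\varepsilon}\,s^{1-k(2-p)/2}\ge\frac{c_2}{c_1\varepsilon}.$$

If also $\varepsilon\le c_2/c_1$, test (L) rejects every $\alpha\in(0,\mu]$ at the origin.

The second example separates the two conditions.

**Example 2.** On $(0,e^{-2}]$, let

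$$\omega_1(t)=\frac1{\log(1/t)},\qquad\omega_2(t)=t\log(1/t),$$

and continue both functions along their tangents. Then $\Omega=\infty$, so (O) holds. However, $\rho_1(\rho_2(t))/t^2\to\frac12$, so (B) fails.

By Theorem 4, for these moduli, mirror descent with exact line search drives the gradient to zero on every problem with a bounded sublevel set. Yet for each geometric sequence of trial steps there is a strongly convex planar problem, and a nonoptimal point, at which every trial step increases the objective.

## 5. Conclusion

For finite strongly convex kernels, the reliability of Bregman backtracking is decided by comparing the composition $\rho_1\circ\rho_2$ with $t^2$. This gives the exact range of moduli in which the line search of [6] is valid, with critical common Hölder exponent $\sqrt2-1$. Test (L′) removes the restriction at no cost in projections. For the Bregman proximal gradient method, the same comparison governs Armijo's rule, and an Osgood-type integral governs descent itself.

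The starting points in Theorem 3 form a curve. We have not determined whether convergence to an infeasible point can occur from an open set of starting points.
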